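\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ett}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\epsilon}{\varepsilon}

\title{\LARGE \bf Inverse optimal transport is an optimal polynomial-time method\\ for Markov chain estimation from aggregate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the maximum likelihood estimate of a Markov chain can be approximated in polynomial time when only counts of indistinguishable particles are observed. The convex inverse optimal transport program of Mascherpa, Ringh, Taghvaei and Karlsson attains the maximum likelihood up to an explicit factor that depends only on the occupation numbers. With $m$ particles in each of many occupied states, the factor is $m!\,e^m/m^m$ per occupied state and transition, which is $e$ for $m=1$ and about $\sqrt{2\pi m}$ for large $m$. Our main result is that, for every pattern of occupation numbers, reducing the logarithm of this factor by any fixed fraction is NP-hard. The same threshold holds for statistical risk. For data sampled from a true Markov chain, maximum likelihood makes the Kullback-Leibler risk arbitrarily small with polynomially many snapshots, whereas no polynomial-time estimator improves the worst-case risk bound of the convex program by a fixed fraction, unless RP${}={}$NP.
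\end{abstract}

\section{Introduction}
Suppose that a camera or a census records how many members of a population occupy each of $n$ states, but not which member is where. This is the situation in particle tracking \cite{chertkov}, and in studies of migration and mobility based on counts \cite{bernstein}. If the members move independently according to one Markov chain, the natural estimate of its transition matrix is the one that makes the recorded counts most likely. That likelihood sums over all ways of matching the members between snapshots. It is a product of permanents, and it is not log-concave.

The literature has therefore worked with substitutes. Least squares \cite{lee,plas} and the method of moments \cite{bernstein} are consistent under suitable assumptions on the data. Other methods combine approximate inference with local optimization \cite{chertkov,sheldon,singh}. Building on the large deviation approximation in \cite{haasler}, Mascherpa, Ringh, Taghvaei and Karlsson \cite{mrtk} recently replaced the likelihood of each transition by an entropic transport cost. They observed that the resulting problem is jointly convex in the transition matrix and the transport plans. This raises two questions. How much likelihood is given up for convexity? Could a more refined efficient method, based for example on belief propagation, sampling or semidefinite programming, give up less?

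We answer both. For a pair of snapshots $(\mu,\nu)$ we define a gap $G(\mu,\nu)$, which depends only on their nonzero entries. The convex program loses at most $\sum_tG(\mu_t,\nu_t)$ in log-likelihood (Proposition~\ref{prop:upper}). We prove that this is the computational threshold of the problem, in three senses.
\begin{itemize}
\item For every pattern of occupation numbers, repeated over sufficiently many states, it is NP-hard to guarantee a loss of at most $(1-\epsilon)\sum_tG(\mu_t,\nu_t)$ (Theorem~\ref{thm:main}). This remains true for a single time series (Corollary~\ref{cor:series}).
\item Large populations do not help. The threshold persists when the number of occupied states is fixed and the number of particles grows, even if a deterministic chain fits the data exactly (Theorem~\ref{thm:large}).
\item For data sampled from a true chain, $G$ is asymptotically the best worst-case Kullback-Leibler risk attainable in polynomial time, although polynomially many samples contain enough information to make the risk arbitrarily small (Theorem~\ref{thm:stat}).
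\end{itemize}
These are worst-case statements, in which the number of states grows.

The guarantee for the convex program follows quickly from known inequalities. Matrix scaling and the van der Waerden bound were used to approximate permanents in \cite{lsw}, and matrices with repeated rows or columns are treated in \cite{barvinok,acss}. Concave approximations of the permanent are maximized in \cite{aoss,acss}, and the asymptotic ratio between the permanent and its entropic approximation is computed in \cite{duan}. Our contribution is the matching lower bound. We know of no earlier inapproximability result for this estimation problem. The hardness result in \cite{sheldon} concerns exact inference when the model is known. Hardness of the permanent does not explain our results either, since a permanent can be approximated to any relative accuracy \cite{jsv}, and those in Theorem~\ref{thm:main} have constant size. Sharp thresholds for related problems are known for products of linear forms on the sphere \cite{eno} and for multi-coverage, where the constant $m^me^{-m}/m!$ also appears \cite{barman}.

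Our instances use the partition systems of Feige \cite{feige}, with the coloring symmetry exploited in \cite{fhks,klmm}. In those works the objective is a sum over covered elements and can be analyzed one element at a time. A permanent has no such decomposition, and bounding its expectation is too weak because the rows arrive in large dependent blocks. The main new step is a reverse van der Waerden inequality for the expected logarithm of such a permanent (Lemma~\ref{lem:per}), together with a version that is uniform in the number of particles (Lemma~\ref{lem:uniform}).

Section~\ref{sec:background} recalls the exact likelihood and the published results that we use. Section~\ref{sec:problem} formulates the problem and bounds the loss of the convex program. Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:app} treats random independent observations, time series, excitation and least squares, and Section~\ref{sec:conc} lists what remains open.

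\section{Background}\label{sec:background}
\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, $\ett$ for an all-ones vector, and $\cD(p|q)=\sum_ip_i\log(p_i/q_i)$. The set of row-stochastic $n\times n$ matrices is $\cA$, and $\cA_\delta$ consists of those whose entries are at least $\delta/n$. For $A\in\cA$ we put $A_\delta=(1-\delta)A+\delta\ett\ett^T/n\in\cA_\delta$.

The remainder in Stirling's formula is denoted by
\[
h(m)=\log\frac{m!\,e^m}{m^m},\qquad h(0)=0.
\]
For $m\ge1$ it satisfies $1\le h(m)\le1+\frac12\log m$, and $h(m)=\frac12\log(2\pi m)+o(1)$. For a vector of counts we set $h(\nu)=\sum_jh(\nu(j))$. The \emph{profile} of such a vector is the unordered list of its nonzero entries. For a profile $\alpha$, we write $\alpha^K$ for the list repeated $K$ times.

\subsection{The exact likelihood and its connection to permanents}
Let $\mu,\nu\in\mathbb N^n$ both have mass $N$. Let $P_A(\nu|\mu)$ be the probability that particles with counts $\mu$, each taking an independent step according to $A$, arrive with counts $\nu$. List the states as $i_1,\dots,i_N$ with multiplicities $\mu$, and as $j_1,\dots,j_N$ with multiplicities $\nu$. The $N\times N$ matrix
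\[
A[\mu,\nu](v,c)=A(i_v,j_c)/\nu(j_c)
\]
has row sums at most one. Each assignment of destinations with counts $\nu$ corresponds to $\prod_j\nu(j)!$ permutations. Hence
\begin{equation}\label{eq:per}
\log P_A(\nu|\mu)=\log\per A[\mu,\nu]+N-h(\nu).
\end{equation}
The entropic substitute for $-\log P_A(\nu|\mu)$ is
\begin{equation}\label{eq:S}
S_A(\mu,\nu)=\min_{M\in\Pi(\mu,\nu)}\cD(M\,|\diag(\mu)A),
\end{equation}
where $\Pi(\mu,\nu)=\{M\ge0:M\ett=\mu,\ M^T\ett=\nu\}$.

\subsection{Results used from the literature}\label{sec:facts}
The \emph{van der Waerden inequality} \cite{egorychev,falikman} states that $\per W\ge N!/N^N$ for every doubly stochastic $N\times N$ matrix $W$.

A polynomial is \emph{stable} if it does not vanish when all variables have positive imaginary part. If a random set $\mathcal V\subseteq[N]$ has a stable generating polynomial $\EE\prod_{c\in\mathcal V}z_c$, then it is negatively associated \cite[Theorem~4.9]{bbl}. In particular,
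\begin{equation}\label{eq:NA}
\PP(C\subseteq\mathcal V)\le\prod_{c\in C}\PP(c\in\mathcal V)\quad\text{for all }C\subseteq[N].
\end{equation}

Finally, there is a constant $\theta_0>0$ such that it is NP-hard to distinguish two kinds of $5$-regular graphs $(V,E)$ \cite{fhks}. A \emph{yes-graph} is $3$-colorable. In a \emph{no-graph}, every $3$-coloring leaves at least a fraction $\theta_0$ of the edges monochromatic.

For $u\in E^k$ and $w\in V^k$, write $u\sim w$ if $w_s$ is an endpoint of $u_s$ for all $s\in[k]$. A \emph{label} $\lambda$ of $u$ gives, separately for each $s$, two different colors in $[3]$ to the endpoints of $u_s$. For $u\sim w$, let $\lambda|_w\in[3]^k$ list the colors given to $w_1,\dots,w_k$. Raz's parallel repetition theorem \cite{raz} yields a constant $\omega<1$ with the following property. For every no-graph, every $k$, and all choices of labels $\lambda_u$ and strings $r_w\in[3]^k$,
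\begin{equation}\label{eq:raz}
\PP_{u\sim w}\big(\lambda_u|_w=r_w\big)\le\omega^k,
\end{equation}
where the pair $u\sim w$ is uniformly distributed.

\section{Problem formulation and approximation guarantee}\label{sec:problem}
The data are pairs of count vectors $(\mu_t,\nu_t)$, $t\in[T]$, of equal mass within each pair. The maximum likelihood problem is
\begin{equation}\label{eq:ML}
\ell^*=\max_{A\in\cA}\ell(A),\qquad\ell(A)=\sum_{t=1}^T\log P_A(\nu_t|\mu_t).
\end{equation}
For a time series we have $\nu_t=\mu_{t+1}$, and $\ell$ is the exact log-likelihood given the first snapshot. The convex program of \cite{mrtk} is
\begin{equation}\label{eq:OT}
\min_{A\in\cA}\ \sum_{t=1}^TS_A(\mu_t,\nu_t).
\end{equation}
It can be solved to any additive accuracy in polynomial time. Indeed, replacing $A$ by $A_\delta$ increases a term of mass $N$ by at most $-N\log(1-\delta)$. Over $\cA_\delta$, the joint objective in $A$ and the plans is an explicit bounded convex function on a polytope, to which the ellipsoid method applies \cite{gls}.

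\begin{definition}
For $M\in\Pi(\mu,\nu)$, let $W_M$ be the doubly stochastic matrix with entries $M(i_v,j_c)/(\mu(i_v)\nu(j_c))$. The \emph{gap} of the pair is
\[
G(\mu,\nu)=\max_{M\in\Pi(\mu,\nu)}\log\frac{\per W_M}{N!/N^N}.
\]
\end{definition}
The gap is symmetric in its arguments and depends only on their profiles.

\begin{lemma}\label{lem:sandwich}
Put $b=h(N)-h(\nu)$. For every $A\in\cA$,
\begin{equation}\label{eq:sandwich}
b-S_A\le\log P_A(\nu|\mu)\le b-S_A+G,
\end{equation}
where $S_A$ and $G$ are evaluated at $(\mu,\nu)$. Moreover,
\begin{gather}
\max_{A\in\cA}\log P_A(\nu|\mu)=G(\mu,\nu)+h(N)-h(\nu),\label{eq:single}\\
G(\mu,\nu)\le\min\{h(\mu),h(\nu)\}-h(N),\label{eq:Gbound}
\end{gather}
with equality in \eqref{eq:Gbound} if $\mu$ and $\nu$ have the same profile.
\end{lemma}
\begin{proof}
First let $A>0$. On the supports of $\mu$ and $\nu$, the minimizer in \eqref{eq:S} has the form $M(i,j)=\mu(i)B(i,j)$, where $B(i,j)=x_iA(i,j)y_j$ is row-stochastic. Thus $e^{S_A}=\prod_ix_i^{\mu(i)}\prod_jy_j^{\nu(j)}$, and $P_B(\nu|\mu)=e^{S_A}P_A(\nu|\mu)$. Since $B[\mu,\nu]=W_M$, equation \eqref{eq:per} and the van der Waerden inequality give $b\le\log P_B(\nu|\mu)\le b+G$. This is \eqref{eq:sandwich}.

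For general $A$, apply this to $A_\delta$ and let $\delta\to0$. Here $S_{A_\delta}\to S_A$, by lower semicontinuity and the bound $S_{A_\delta}\le S_A-N\log(1-\delta)$.

As $S_A\ge0$, the left side of \eqref{eq:single} is at most $b+G$. Equality is attained by normalizing the rows of a plan that maximizes $\per W_M$. The left side is also at most zero, and is zero if a permutation of the states takes $\mu$ to $\nu$. Together with the symmetry of $G$, this proves the last claim.
\end{proof}

\begin{proposition}\label{prop:upper}
Every solution $\widehat A$ of \eqref{eq:OT} satisfies
\begin{equation}\label{eq:guarantee}
\ell(\widehat A)\ge\ell^*-\sum_{t=1}^TG(\mu_t,\nu_t).
\end{equation}
The same holds if $\cA$ is replaced in \eqref{eq:ML} and \eqref{eq:OT} by a nonempty closed convex subset.
\end{proposition}
\begin{proof}
Sum the lower bound in \eqref{eq:sandwich} at $\widehat A$ and the upper bound at a maximizer of $\ell$, and use the optimality of $\widehat A$.
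\end{proof}

If both snapshots have $m$ particles in each of $K$ states, the gap is
\begin{equation}\label{eq:GKm}
G_{K,m}=Kh(m)-h(Km).
\end{equation}
As $K\to\infty$, this is $(1-o(1))Kh(m)$ uniformly in $m$. The likelihood factor is then $e^{h(m)}=m!\,e^m/m^m$ per occupied state.

\section{Optimality among polynomial-time methods}\label{sec:hard}
We construct data for which the best likelihood lies at one end or the other of the interval in \eqref{eq:sandwich}, depending on whether a graph is colorable. We begin with the estimates that force the lower end.

\subsection{Permanents of matrices with independent blocks}
\begin{definition}
Let $X$ be a random positive row-stochastic $N\times N$ matrix taking finitely many values. Suppose that its rows are divided into $R$ blocks of $d$ rows, which are independent given a random variable $w$. Let $Y_r(c)$ be the sum of column $c$ over block $r$, and let $p_r(c)=\EE[Y_r(c)\,|\,w]$. We call $X$ \emph{$\eta$-spread} if
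\begin{equation}\label{eq:spread}
\frac1N\,\EE\sum_{c=1}^N\max_rp_r(c)\le\eta.
\end{equation}
\end{definition}
Thus a typical column cannot rely on any one block for its mass. The rows within a block may depend on each other arbitrarily, and $d$ is unrestricted. The next lemma controls the effect of adding a whole block.

\begin{lemma}\label{lem:vacant}
Let $X$ be a positive $N\times N$ matrix. For a set $I$ of rows, put
\[
Z(I)=\sum_{\phi:I\to[N]\text{ injective}}\ \prod_{v\in I}X(v,\phi(v)).
\]
Draw $\phi$ with probability proportional to its term, and let $q_c=\PP(c\notin\phi(I))$. Then $\sum_cq_c=N-|I|$, and for every set $J$ of rows disjoint from $I$,
\[
Z(I\cup J)\le Z(I)\prod_{v\in J}\sum_cX(v,c)\,q_c.
\]
\end{lemma}
\begin{proof}
The set $\mathcal V=[N]\setminus\phi(I)$ has $N-|I|$ elements, which gives the first claim. Its generating polynomial is
\[
\frac1{Z(I)}\prod_{v\in I}\Big(\sum_cX(v,c)\frac{\partial}{\partial z_c}\Big)\,z_1\cdots z_N.
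\]
It is stable, as is well known in matching theory (cf.\ \cite{hl}): the monomial is stable, and by the Gauss-Lucas theorem a derivative in a positive direction preserves stability. Now
\[
\frac{Z(I\cup J)}{Z(I)}=\sum_{\psi}\PP\big(\psi(J)\subseteq\mathcal V\big)\prod_{v\in J}X(v,\psi(v)),
\]
where $\psi:J\to[N]$ runs over the injections. Apply \eqref{eq:NA}, and then extend the sum to all maps $\psi$.
\end{proof}

\begin{lemma}[Reverse van der Waerden inequality]\label{lem:per}
If $X$ is $\eta$-spread, then
\[
\EE\log\per X\le-N+5N\eta^{1/5}.
\]
\end{lemma}
\begin{proof}
The bound is increasing and concave in $\eta$. We may therefore condition on $w$ and assume equality in \eqref{eq:spread}. Put $p(c)=\sum_rp_r(c)$. Since $\sum_cp(c)=N$, we have $1/R\le\eta\le1$.

Let $\delta=\eta^{1/5}$, $y_c=p(c)+\delta$, and $X'(v,c)=X(v,c)/y_c$. From $\log y_c\le y_c-1$ we get
\begin{equation}\label{eq:rescale}
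\log\per X\le\log\per X'+N\delta.
\end{equation}

Reveal the blocks of $X'$ in a uniformly random order, independent of $X$. Consider $\log Z(I)$ for the matrix $X'$, where $I$ is the set of revealed rows. It starts at $0$ and ends at $\log\per X'$. Suppose that the set $\Omega$ of unrevealed blocks has size $s$, and put $x=s/R$. The vector $q$ of Lemma~\ref{lem:vacant} is determined by the revealed blocks, and satisfies $0\le q_c\le1$ and $\sum_cq_c=xN$. By that lemma and the inequality of arithmetic and geometric means, revealing block $r$ changes $\log Z$ by at most $d\log\Phi$, where
\[
\Phi=\frac1d\sum_c\frac{q_cY_r(c)}{y_c}.
\]

Given the past, $r$ is uniform in $\Omega$, and the unrevealed blocks keep their original laws. With $p_\Omega(c)=\sum_{r\in\Omega}p_r(c)$, the conditional mean of $\Phi$ is therefore
\[
\frac1{xN}\sum_c\frac{q_cp_\Omega(c)}{y_c}\le x+\frac1{xN}\sum_c\frac{|p_\Omega(c)-xp(c)|}{y_c}.
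\]
The right side does not involve $q$. The set $\Omega$ is a uniform subset of size $s$, so $p_\Omega(c)$ has mean $xp(c)$ and variance at most
\[
x\sum_rp_r(c)^2\le x\,p(c)\max_rp_r(c).
\]
Using $y_c\ge2\sqrt{\delta p(c)}$ and the Cauchy-Schwarz inequality, we obtain
\[
\EE\Phi\le x+\frac{\sqrt\eta}{2\sqrt{\delta x}}=x\Big(1+\frac{\delta^2}{2x^{3/2}}\Big).
\]
Jensen's inequality and $\log(1+y)\le\sqrt y$ give
\[
\EE\log\Phi\le\log x+\delta x^{-3/4}/\sqrt2.
\]
We sum over $s\in[R]$ and use $\sum_s(s/R)^{-3/4}\le4R$. The result is
\[
\EE\log\per X'\le d\log\frac{R!}{R^R}+3N\delta=-N+N\frac{h(R)}R+3N\delta.
\]
Finally, $h(R)/R\le R^{-1/2}\le\sqrt\eta\le\delta$, and \eqref{eq:rescale} completes the argument.
\end{proof}

With $m$ particles in each of $K$ states, the error in Lemma~\ref{lem:per} is proportional to $Km$, while the gap is only of order $K\log m$. Large populations therefore need a second argument.

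\begin{lemma}\label{lem:uniform}
For every $\epsilon\in(0,1)$ there is $\eta>0$ such that, for every $\eta$-spread $K\times K$ matrix $X$ and every $m\ge1$,
\[
\EE\log P_X(m\ett|m\ett)\le-(1-\epsilon)Kh(m).
\]
\end{lemma}
\begin{proof}
Write $P=P_X(m\ett|m\ett)$, let $Y(c)$ be the sum of column $c$, and put
\[
\Delta=\frac1K\sum_c|Y(c)-1|,\qquad F=\frac1K\sum_{v,c}X(v,c)^2.
\]

\emph{Step 1: unbalanced columns are costly.} Lemma~\ref{lem:sandwich} gives $\log P\le-S_X(m\ett,m\ett)$. By the log-sum inequality and Pinsker's inequality,
\begin{equation}\label{eq:step1}
\log P\le-\cD(m\ett|mY)\le-mK\Delta^2/2.
\end{equation}

\emph{Step 2: balanced columns force small entries.} Condition on $w$, fix $c$, and take an independent copy $\widetilde X$ of $X$. The variables $\zeta_r=Y_r(c)-\widetilde Y_r(c)$ are independent and symmetric. Conditioning on their absolute values, and averaging over all signs except that of the largest, gives $\EE|\sum_r\zeta_r|\ge\EE\max_r|\zeta_r|$. Averaging over $\widetilde X$ then yields
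\[
2\,\EE|Y(c)-1|\ge\EE\max_rY_r(c)-\max_rp_r(c).
\]
Every entry of column $c$ is at most $\min\{1,\max_rY_r(c)\}$, so $\sum_vX(v,c)^2\le\max_rY_r(c)+|Y(c)-1|$. Summing over $c$ and averaging over $w$, we get
\begin{equation}\label{eq:step2}
\EE F\le3\,\EE\Delta+\eta.
\end{equation}

\emph{Step 3: small entries make the counts fluctuate.} We claim that, for every fixed $X$ and every $\theta\in(0,1)$ with $\theta m\ge2$,
\begin{equation}\label{eq:step3}
\log P\le-\frac K2\Big(1-\theta-2\Delta-\frac{8F}\theta\Big)\log\frac{\theta m}2.
\end{equation}
Form a set $C$ by including each column independently with probability $\theta$. Call a row \emph{good} if it gives $C$ mass at least $\theta/2$. By Chebyshev's inequality, the expected number of other rows is at most $4KF/\theta$. Let $U$ be the set of columns outside $C$ whose sum over the good rows is at least $1/2$. These sums deviate from one by a total of at most $K\Delta$ plus the number of rows that are not good. Hence we can fix $C$ so that $|U|\ge K(1-\theta-2\Delta-8F/\theta)$.

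Generate the move of a particle in a good row $v$ as follows. Assign it to at most one column, choosing $c\in U$ with probability $\theta X(v,c)$. An assigned particle tosses a fair coin. On heads it moves to $c$, and on tails it moves according to row $v$ conditioned on $C$. This uses mass $\theta X(v,c)/2$ at $c$, and at most $\theta/2$ on $C$. The remaining mass of the row is thus nonnegative, and it governs the unassigned particles. Particles in the other rows are never assigned.

Let $n_c$ be the number of particles assigned to $c$, so that $\EE n_c\ge\theta m/2$. Condition on the assignments and on the moves of the unassigned particles. The final counts in $U$ are then independent shifted binomial variables with parameters $(n_c,1/2)$. Each takes any given value with probability at most $(1+n_c)^{-1/2}$. Therefore
\begin{align*}
P^2&\le\EE\prod_{c\in U}\frac1{1+n_c}=\int_{[0,1]^U}\EE\prod_{c\in U}z_c^{n_c}\,dz\\
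&\le\int_{[0,1]^U}\prod_{c\in U}e^{-(1-z_c)\EE n_c}\,dz\le\Big(\frac2{\theta m}\Big)^{|U|},
\end{align*}
where the second inequality uses the independence of the particles and $1-y\le e^{-y}$. This proves \eqref{eq:step3}.

\emph{Step 4: choice of constants.} Let $\theta=\epsilon/4$ and $\tau=\theta^2/34$, and suppose that $\eta\le\tau$. If $\EE\Delta>\tau$, then \eqref{eq:step1} gives $\EE\log P\le-mK\tau^2/2$. Otherwise \eqref{eq:step2} gives $\EE F\le4\tau$, and \eqref{eq:step3} gives
\[
\EE\log P\le-\frac K2\Big(1-\frac\epsilon2\Big)\log\frac{\theta m}2.
\]
Either bound implies the lemma for $m\ge m_0$, where $m_0$ depends only on $\epsilon$.

For $m<m_0$, note that the $Km\times Km$ matrix $X[m\ett,m\ett]$ is also $\eta$-spread, since each copy of column $c$ has the block sums $Y_r(c)$. By \eqref{eq:per} and Lemma~\ref{lem:per},
\[
\EE\log P\le-Kh(m)+5Km\eta^{1/5}.
\]
As $h(m)\ge1$, it suffices to require also $5m_0\eta^{1/5}\le\epsilon$.
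\end{proof}

\subsection{Construction of the data}
Fix $k$ and a $5$-regular graph $(V,E)$, and put $L=6^k$ and $R=3^k$. A \emph{site} is a pair $(u,\lambda)$, where $u\in E^k$ and $\lambda$ is one of its $L$ labels. The observations are indexed by all pairs $t=(w,\xi)$, where $w\in V^k$ and $\xi$ maps $[3]^k$ into $\{u:u\sim w\}$. Thus $T=|V|^k5^{kR}$, which is polynomial in $|V|$. Define
\[
Q_t=\bigcup_{r\in[3]^k}\big\{(\xi(r),\lambda):\lambda|_w=r\big\}.
\]
This is a disjoint union of $R$ blocks of $2^k$ sites, so $|Q_t|=L$. A given site $(u,\lambda)$ lies in $Q_t$ exactly when $u\sim w$ and $\xi(\lambda|_w)=u$. The fraction of indices $t$ for which this happens is
\begin{equation}\label{eq:freq}
(2/|V|)^k\,5^{-k}=|E|^{-k}.
\end{equation}

Let $\Sigma$ be the set of $k$-tuples of permutations of $[3]$. It has $L$ elements.

\begin{lemma}\label{lem:yes}
For a yes-graph there is a map $f$ from the sites to $\Sigma$ that is bijective on each $Q_t$, and on the sites of each $u$.
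\end{lemma}
\begin{proof}
Fix a proper coloring $\sigma$. For $g\in\Sigma$ and $u\in E^k$, coloring the endpoints of $u_s$ by $g_s\circ\sigma$ defines a label of $u$. Each label $\lambda$ arises from exactly one $g$, and we set $f(u,\lambda)=g$. Given $t=(w,\xi)$ and $g$, let $r=(g_s(\sigma(w_s)))_s$. The label of $\xi(r)$ defined by $g$ restricts to $r$, so the corresponding site lies in $Q_t$. Hence $f$ maps $Q_t$ onto $\Sigma$, and the two sets have the same size.
\end{proof}

\begin{lemma}\label{lem:no}
For every integer $N_0\ge1$ there is a sequence $\eta_k\to0$ with the following property. Take a no-graph, and attach to each site $N_0$ positive probability vectors of length $N=N_0L$. Let $X_t$ have as its rows the vectors attached to $Q_t$. Then, for uniformly random $t$, the matrix $X_t$ is $\eta_k$-spread.
\end{lemma}
\begin{proof}
Given $w$, the values $\xi(r)$ are independent, and so are the blocks. Let $a_{u,\lambda}$ be the sum of the vectors attached to $(u,\lambda)$, and put
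\[
z_u(c)=\sum_\lambda a_{u,\lambda}(c),\qquad\rho_{u,c}(\lambda)=\frac{a_{u,\lambda}(c)}{z_u(c)}.
\]
Then $\rho_{u,c}$ is a distribution on labels, and $\sum_cz_u(c)=N$. Let $r_c(w)$ maximize $p_r(c)$ for the given $w$. The left side of \eqref{eq:spread} equals
\begin{equation}\label{eq:decode}
\frac1N\sum_c\EE_{u\sim w}\Big[z_u(c)\,\rho_{u,c}\{\lambda:\lambda|_w=r_c(w)\}\Big].
\end{equation}
For each $c$, apply \eqref{eq:raz} to the strings $r_c(w)$ and to labels drawn from $\rho_{u,c}$. This shows that the terms with $z_u(c)\le\omega^{-k/2}$ contribute at most $\omega^{k/2}$ to \eqref{eq:decode}.

For the other terms we use, as in \cite{hastad}, that a random restriction rarely merges many labels. Fix $u,c$ with $z_u(c)>\omega^{-k/2}$, so that $\rho_{u,c}(\lambda)\le N_0\omega^{k/2}$ for all $\lambda$. Let $j=\lceil\sqrt k\rceil$. At most $(6k)^j$ labels differ from a given one in at most $j$ coordinates. Two different colorings of an edge agree on at most one endpoint. Hence labels that differ in more than $j$ coordinates have the same restriction to a random $w\sim u$ with probability at most $2^{-j}$. Drawing two independent labels from $\rho_{u,c}$, we conclude that
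\[
\EE_w\sum_r\rho_{u,c}\{\lambda:\lambda|_w=r\}^2\le\kappa_k:=(6k)^jN_0\omega^{k/2}+2^{-j}.
\]
Thus $\EE_w\max_r\rho_{u,c}\{\lambda:\lambda|_w=r\}\le\sqrt{\kappa_k}$. Since $\sum_cz_u(c)=N$, these terms contribute at most $\sqrt{\kappa_k}$ to \eqref{eq:decode}. We take $\eta_k=\omega^{k/2}+\sqrt{\kappa_k}$, which tends to zero.
\end{proof}

We now place particles on the sites. Let $\alpha,\beta$ be profiles of mass $N_0$. The state space consists of \emph{source states} $(u,\lambda,i)$ and \emph{target states} $(g,j)$, where $i$ indexes $\alpha$, $j$ indexes $\beta$, and $g\in\Sigma$. The nonzero counts are
\begin{equation}\label{eq:data}
\begin{aligned}
\mu_t(u,\lambda,i)&=\alpha(i)&&\text{for }(u,\lambda)\in Q_t,\\
\nu_t(g,j)&=\beta(j)&&\text{for }g\in\Sigma.
\end{aligned}
\end{equation}
Each pair has mass $N=N_0L$ and profiles $(\alpha^L,\beta^L)$, and $\nu_t=\nu$ does not depend on $t$. Put
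\[
\Gamma(\alpha,\beta)=G(\alpha,\beta)+h(N_0).
\]
This quantity is symmetric, and it lies in $[1,h(\beta)]$ by Lemma~\ref{lem:sandwich}.

\begin{proposition}\label{prop:gap}
The data \eqref{eq:data} satisfy
\begin{align*}
\ell^*/T&\ge-Lh(\beta)+L\,\Gamma(\alpha,\beta)&&\text{for a yes-graph},\\
\ell^*/T&\le-Lh(\beta)+5LN_0\eta_k^{1/5}&&\text{for a no-graph}.
\end{align*}
\end{proposition}
\begin{proof}
By \eqref{eq:single} there is a row-stochastic, possibly rectangular, matrix $B$ with $\log P_B(\beta|\alpha)=\Gamma(\alpha,\beta)-h(\beta)$. For a yes-graph, let $A$ move $(u,\lambda,i)$ to $(f(u,\lambda),j)$ with probability $B(i,j)$. By Lemma~\ref{lem:yes}, $P_A(\nu|\mu_t)=P_B(\beta|\alpha)^L$ for every $t$.

For a no-graph it suffices, by continuity of the likelihood, to consider $A>0$. Since $\nu$ is fixed, each row of $A[\mu_t,\nu]$ depends only on its source state. Scaling the rows to have sum one does not decrease the permanent, and produces a matrix $X_t$ as in Lemma~\ref{lem:no}. Now apply Lemma~\ref{lem:per} and \eqref{eq:per}.
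\end{proof}

\subsection{The approximation threshold}
\begin{theorem}[Optimality for every profile]\label{thm:main}
Let $\alpha_0,\beta_0$ be any profiles of equal mass, and let $\epsilon\in(0,1)$. There are arbitrarily large $K$ for which the following problem is NP-hard. Given data in which every pair has profiles $(\alpha_0^K,\beta_0^K)$, find $A\in\cA$ with
\begin{equation}\label{eq:better}
\ell(A)\ge\ell^*-(1-\epsilon)\sum_{t=1}^TG(\mu_t,\nu_t).
\end{equation}
\end{theorem}
\begin{proof}
Let $\gamma=\sup_K\Gamma(\alpha_0^K,\beta_0^K)/K$, which is at most $h(\beta_0)$. Choose $K_0$ so that $\alpha=\alpha_0^{K_0}$ and $\beta=\beta_0^{K_0}$ satisfy
\[
\Gamma:=\Gamma(\alpha,\beta)\ge(1-\epsilon/2)K_0\gamma.
\]
Take any $k$ with $5N_0\eta_k^{1/5}\le\epsilon/4$, put $K=K_0L$, and form the data \eqref{eq:data}. This takes time polynomial in the size of the graph. Each pair has gap at most $K\gamma$. Since $1-\epsilon\le(1-\epsilon/2)^2$,
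\begin{equation}\label{eq:slack}
(1-\epsilon)G(\mu_t,\nu_t)\le(1-\epsilon/2)L\Gamma.
\end{equation}
For a yes-graph, Proposition~\ref{prop:gap} and $\Gamma\ge1$ show that every $A$ satisfying \eqref{eq:better} has
\[
\ell(A)/T\ge-Lh(\beta)+\epsilon L/2.
\]
For a no-graph, every $A$ has $\ell(A)/T\le-Lh(\beta)+\epsilon L/4$. The number of particles is a constant, so $\ell(A)$ can be evaluated to the required accuracy in polynomial time. Its value distinguishes the two kinds of graphs.
\end{proof}

In Theorem~\ref{thm:main}, the number of occupied states may depend on the occupation numbers. The next result removes this dependence for equal counts. It thereby covers the limit of many particles, from which \eqref{eq:OT} was derived.

\begin{theorem}[Arbitrarily large populations]\label{thm:large}
For every $\epsilon\in(0,1)$ there are arbitrarily large $K$ with the following property. Let $m=m(n)\ge1$ be any integer function whose binary expansion is computable in time polynomial in $n$. For data in which every snapshot has $m$ particles in each of $K$ states, it is NP-hard to distinguish between the following cases.
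\begin{enumerate}
\item[(a)] Some $A\in\cA$ with entries in $\{0,1\}$ satisfies $A^T\mu_t=\nu_t$ for all $t$, so that $\ell^*=0$.
\item[(b)] $\ell^*\le-(1-\epsilon)TKh(m)$, and hence $\ell^*\le-(1-\epsilon)TG_{K,m}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\eta$ from Lemma~\ref{lem:uniform}. Choose $k$ so that the sequence in Lemma~\ref{lem:no}, for one vector per site, has $\eta_k\le\eta$. This choice does not depend on $m$. Put $K=L$, and form \eqref{eq:data} with $\alpha=\beta=(m)$. The source states are then the sites, and the set of target states is $\Sigma$.

For a yes-graph, the map $f$ gives (a). For a no-graph, let $A>0$. Attach to each site its row of $A$, restricted to $\Sigma$ and normalized. Then $P_A(\nu|\mu_t)\le P_{X_t}(m\ett|m\ett)$, and Lemmas~\ref{lem:uniform} and~\ref{lem:no} give (b).
\end{proof}

\begin{remark}
The Bethe approximation, used for particle tracking in \cite{chertkov}, is within a factor $2^{N/2}$ of the permanent \cite{ar}. Since $\sqrt2<e$, Theorem~\ref{thm:large} with $m=1$ shows that maximizing the Bethe likelihood over $\cA$ is NP-hard as well. The same applies to any substitute that is always within a multiplicative range $c^N$ of $P_A(\nu|\mu)$, for a constant $c<e$.
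\end{remark}

\section{Applications}\label{sec:app}
We now turn to the two sampling schemes considered in \cite{mrtk}, and then to the roles of excitation and least squares.

\subsection{Independent observations}\label{sec:indep}
Let the pairs be independent and identically distributed. The initial counts $\mu$ have $m$ particles in each of $K$ states, and otherwise an arbitrary law. The final counts are drawn from $P_{A^\circ}(\cdot|\mu)$, for an arbitrary unknown $A^\circ\in\cA$. We call this a \emph{$(K,m)$-model}, and put $N=Km$. The risk of an estimate $A$ is
\[
\cR(A)=\EE\,\cD\big(P_{A^\circ}(\cdot|\mu)\,\big|\,P_A(\cdot|\mu)\big).
\]
It does not penalize features of $A^\circ$ that the data cannot identify.

\begin{theorem}[Statistical and computational limits]\label{thm:stat}
Let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] Put $\delta=\epsilon/(4N)$, and let $A^{\rm ML}$ and $\widehat A$ solve \eqref{eq:ML} and \eqref{eq:OT} over $\cA_\delta$. There is an absolute constant $C$ such that, in every $(K,m)$-model, if $T\ge Cn^2N^2\epsilon^{-2}\log^3(2nN/\epsilon)$, then with probability at least $9/10$,
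\[
\cR(A^{\rm ML})\le\epsilon,\qquad\cR(\widehat A)\le G_{K,m}+\epsilon.
\]
\item[(ii)] Unless RP${}={}$NP, there are arbitrarily large $K$ such that, for every $m$, no randomized algorithm that draws samples and runs in time polynomial in $n$ returns $A\in\cA$ with
\[
\cR(A)\le(1-\epsilon)G_{K,m}
\]
with probability at least $2/3$ in every $(K,m)$-model.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) On $\cA_\delta$, the function $A\mapsto\log P_A(\nu|\mu)$ takes values in $[-N\log(n/\delta),0]$. It is $Nn/\delta$-Lipschitz in the entrywise maximum norm. Take a net of $\cA_\delta$ with mesh $\rho=\epsilon\delta/(16Nn)$ and at most $(2/\rho)^{n^2}$ points. Apply Hoeffding's inequality with deviation $\epsilon/8$ at each point. A union bound shows that, with probability at least $9/10$,
\[
\sup_{A\in\cA_\delta}\big|\ell(A)/T-\EE\log P_A(\nu|\mu)\big|\le\epsilon/4.
\]
Since $A^\circ_\delta\ge(1-\delta)A^\circ$, we have $\cR(A^\circ_\delta)\le2N\delta=\epsilon/2$. Moreover $\ell(A^{\rm ML})\ge\ell(A^\circ_\delta)$, while Proposition~\ref{prop:upper} and \eqref{eq:Gbound} give $\ell(\widehat A)\ge\ell(A^\circ_\delta)-TG_{K,m}$. Both claims follow.

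(ii) Take $K$ and the data from Theorem~\ref{thm:large}, with $\epsilon/2$ in place of $\epsilon$. Run the supposed algorithm up to its time bound. Answer each request for a sample with a uniformly chosen pair $(\mu_t,\nu_t)$. Accept if the output is a matrix $A\in\cA$ with
\[
-\ell(A)/T\le(1-3\epsilon/4)G_{K,m},
\]
where $\ell$ is evaluated on the full data set. In case (a), the samples come from a $(K,m)$-model with deterministic $A^\circ$, and $\cR(A)=-\ell(A)/T$. We therefore accept with probability at least $2/3$. In case (b) we never accept. The margins on both sides allow the comparison to be made with finite precision. Thus an NP-hard problem has a randomized polynomial-time algorithm with one-sided error.
\end{proof}

\subsection{Sequential observations}
In \eqref{eq:data}, the initial counts are chosen afresh for every pair. This freedom is not needed.

\begin{corollary}\label{cor:series}
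Theorem~\ref{thm:main} also holds for data consisting of one time series whose snapshots alternate between the profiles $\beta_0^K$ and $\alpha_0^K$. In particular, all snapshots may have the same profile.
\end{corollary}
\begin{proof}
With the choices made in the proof of Theorem~\ref{thm:main}, use the series $\nu,\mu_1,\nu,\mu_2,\dots,\mu_T,\nu$. Its log-likelihood is $\ell(A)+\ell'(A)$, where $\ell'(A)=\sum_t\log P_A(\mu_t|\nu)$. The two terms involve disjoint rows of $A$, so they are maximized separately. Put $b=-Lh(\alpha)-Nk\log|E|$. We show that Proposition~\ref{prop:gap} holds for $\ell'$, with $b$ in place of $-Lh(\beta)$.

For a yes-graph, the symmetry of $\Gamma$ gives a stochastic matrix $B'$ with $\log P_{B'}(\alpha|\beta)=\Gamma-h(\alpha)$. A particle at $(g,j)$ chooses $u\in E^k$ uniformly, takes the unique $\lambda$ with $f(u,\lambda)=g$, and moves to $(u,\lambda,i)$ with probability $B'(j,i)$. For each $t$ and $g$, exactly one choice of $u$ leads into $Q_t$. Hence $\ell'(A)/T=b+L\Gamma$.

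For a no-graph, let $A>0$. For a source state $x=(u,\lambda,i)$, put $s(x)=(A^T\nu)(x)$ and $\alpha_x=\alpha(i)$. A column of $A[\nu,\mu_t]$ belonging to $x$ equals $s(x)/\alpha_x$ times a probability vector that depends only on $x$. Thus
\[
\log\per A[\nu,\mu_t]=\log\per X_t+\sum_x\mu_t(x)\log\frac{s(x)}{\alpha_x},
\]
with $X_t$ as in Lemma~\ref{lem:no}. By \eqref{eq:freq}, the average of $\mu_t(x)$ over $t$ is $\bar\mu(x)=\alpha_x|E|^{-k}$. The last sum therefore has average $-\cD(\bar\mu|s)-Nk\log|E|$. Here $\cD(\bar\mu|s)\ge0$, because $\sum_xs(x)\le N=\sum_x\bar\mu(x)$. Lemma~\ref{lem:per} and \eqref{eq:per} give $\ell'(A)/T\le b+5N\eta_k^{1/5}$.

All $2T$ transitions satisfy \eqref{eq:slack}. The end of the proof of Theorem~\ref{thm:main} now applies to $\ell+\ell'$.
\end{proof}

\subsection{Discussion on excitation}
The experiments in \cite{mrtk} link successful estimation to excitation of the states. Theorem~\ref{thm:stat} shows that, for prediction, the role of excitation is computational. Maximum likelihood reaches a small risk without it. With it, so does a simple efficient method. Indeed, suppose that the smallest eigenvalue of $\EE\mu\mu^T$ is at least inverse polynomial in $n$. Then $A^\circ=(\EE\mu\mu^T)^{-1}\EE\mu\nu^T$ can be estimated to inverse polynomial accuracy from empirical moments, as in \cite{bernstein}. Some condition on the model is unavoidable, by part (ii).

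For arbitrary data, full rank of the initial counts does not restore tractability. Repeat the data of Theorem~\ref{thm:main} until $T\ge n^2$. For each state, append an observation of one particle that stays there. The initial counts now span $\mathbb R^n$, the sum of the gaps is unchanged, and $\ell^*$ has not increased. Mixing a maximizer with the identity matrix, with weight $1/(NT)$ on the latter, shows that $\ell^*$ has decreased by at most $2+n\log(NT)=o(T)$. The reduction is therefore unaffected.

\subsection{Comparison with least squares}
Constrained least squares \cite{lee}, which minimizes $\sum_t\|\nu_t-A^T\mu_t\|_2^2$ over $\cA$, has no finite guarantee of the form \eqref{eq:guarantee}. Take two states. Observe each of the transitions $(2,0)\to(0,2)$ and $(1,1)\to(2,0)$ three times, and $(0,2)\to(1,1)$ once. With $x=A(1,1)$ and $y=A(2,1)$, the objective is twice
\[
12x^2+3(x+y-2)^2+(2y-1)^2.
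\]
This expression is strictly convex, and its gradient at $(1/5,1)$ is $(0,-4/5)$. That point is thus its unique minimizer on $[0,1]^2$, and it gives the last observation probability zero. In contrast, every pair has gap zero by \eqref{eq:Gbound}, so \eqref{eq:OT} returns an exact maximum likelihood estimate.

\section{Conclusions}\label{sec:conc}
Replacing the likelihood of aggregate data by an entropic transport cost loses at most $G(\mu,\nu)$ per transition. We have shown that no polynomial-time method reduces this worst-case loss by a fixed fraction, for any pattern of occupation numbers, unless P${}={}$NP. The same quantity separates the statistical risk attainable with polynomially many samples from the risk attainable in polynomial time.

Two regimes are not settled here. Our lower bounds are sharp as the number $K$ of occupied states grows, and we have not determined the threshold for each small $K$. Also, each snapshot in our instances occupies a small part of the state space. When all $n$ states carry comparable counts, Proposition~\ref{prop:upper} bounds the loss by about $\frac n2\log(2\pi N/n)$ per transition, and we do not know the best constant in front of this term.

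\end{document}
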